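# Local Causal and Markov Blanket Induction with an Optimal Number of Independence Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a framework, *Ancestral Splitting*, for learning the direct causes and effects of a target among $p$ variables. It has the guarantee that Aliferis et al. (2010) proved for Generalized Local Learning (GLL), but needs faithfulness and causal sufficiency only at the target's Markov blanket. If the target has $d$ direct causes and effects and its blanket has $b$ members, then $O\big(p+d^3\binom{b}{\lfloor d/2\rfloor}\big)$ tests suffice, however dense the rest of the network is. The standard GLL algorithms can need exponentially many tests even when $d=1$.

We also determine the worst-case cost of the problem for every fixed $d\ge3$. It is $\Theta(p^{\lfloor d/2\rfloor})$ for deterministic algorithms. Randomization saves a factor $\Theta(\log p)$ when $d$ is even and at most a constant factor when $d$ is odd. The lower bounds hold even for algorithms that may ask for exact entropies, so information-based inclusion heuristics cannot improve these rates.

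**Keywords:** local causal discovery, Markov blanket induction, conditional independence tests, query complexity, Bayesian networks

## 1. Introduction

This paper concerns the assumptions and the number of independence tests needed to find two sets around a target $T$: its parents and children $PC(T)$, and its Markov blanket $MB(T)$.

Local learning is attractive because its cost and reliability should depend on the target's surroundings alone. The main theorem of Aliferis et al. (2010), their Theorem 2, does not yet give this. It states that every admissible instantiation of GLL-PC returns $PC(T)$ if the whole distribution is faithful, the tests are correct, and the whole variable set is causally sufficient. We call it *the GLL theorem*. The accompanying estimate of $O(p\,d\,2^d)$ tests further assumes that the candidate sets, and the neighborhoods of their members, are about as small as $PC(T)$. We obtain the same conclusion from local assumptions, with a number of tests that is optimal and requires no sparsity away from $T$.

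Section 2 reviews earlier work and Section 3 fixes notation. Section 4 presents the framework, its soundness (Theorem 1) and its cost (Theorem 2). Section 5 gives matching lower bounds (Theorem 3). Section 6 discusses the results, and the Appendix proves the theorems.

## 2. Background

### 2.1 Brief review of local causal discovery

In 1999 Margaritis and Thrun proposed finding a Markov blanket first and then searching its subsets for separating sets, at a cost exponential in the blanket size. The blanket itself can be found with one test per variable by total conditioning (Pellet and Elisseeff, 2008).

In 2003 HITON-PC (Aliferis et al., 2003) and MMPC (Tsamardinos et al., 2003) were introduced to find $PC(T)$ directly. Their soundness requires a symmetry correction, which repeats the search at every candidate (Tsamardinos et al., 2006). GLL unifies these algorithms. The correction can be expensive. If $T\to C$ and all other variables are children of $C$ alone, then $d=b=1$, yet both algorithms make at least $2^{p-2}$ tests at $C$ unless the test order is capped.

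Later work avoids the correction (Gao and Ji, 2017) or accommodates latent variables and selection bias (Li et al., 2026).

### 2.2 Synopsis of known bounds on the number of tests

The PC algorithm uses $p^{O(\Delta)}$ tests, where $\Delta$ is the maximum degree (Spirtes et al., 2000). Claassen et al. (2013) obtained a bound of the same form with latent variables. Mokhtarian et al. (2021) use $O(p^2+p\Delta_{in}^22^{\Delta_{in}})$ tests for maximum in-degree $\Delta_{in}$. Building on Shiragur et al. (2024), Franquesa Monés et al. (2026) use $p^{O(s)}$ tests and prove that $2^{\Omega(s)}$ are necessary, where $s$ is the size of the largest undirected clique in the essential graph.

We borrow three ideas from this literature:

1. Conditioning on a learned ancestral set simplifies the remaining search (Shiragur et al., 2024; Franquesa Monés et al., 2026).
2. A variable whose addition destroys a separation is not an ancestor of the variables involved (see Claassen et al., 2013).
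3. A missing edge can be hidden in a nearly complete graph (Mokhtarian et al., 2021; Zhang et al., 2024).

### 2.3 Open problems and focus of paper

Each of $b$, $\Delta$, $\Delta_{in}$ and $s$ can be of order $p$ while $d$ is constant. We know of no published bound that is polynomial in $p$ when only $d$ is bounded. Moreover, the lower bounds above concern yes/no answers, whereas GLL also uses strengths of association. The present paper addresses both gaps.

## 3. Notation and definitions

Let $G$ be a causal directed acyclic graph and $P$ a distribution satisfying the Markov condition for $G$. The measured variables form a set $V$ of size $p$ containing $T$. The graph may also have unmeasured nodes.

Members of $PC(T)$ are called *neighbors*. The set $MB(T)$ consists of the neighbors and the other parents of the children of $T$. Throughout,
$$d=|PC(T)|,\qquad b=|MB(T)|,\qquad g=\lfloor d/2\rfloor .$$

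We write $Z+X$ and $Z-X$ for adding and removing one variable. The set $An(W)$ consists of $W$ and its ancestors. Independence in $P$ is written $I(X,Y|Z)$, and d-separation in $G$ is written $X\perp Y|Z$.

**Property 1** (Lauritzen et al., 1990). Two sets are d-separated by $Z$ iff $Z$ separates them in the moral graph of the ancestors of the three sets. Consequently, if $T\perp X|Z$ and $Y\in An(Z+T+X)\setminus\{T,X\}$, then $T\perp X|Z+Y$.

**Property 2** (Pearl, 1988). For disjoint arguments, d-separation obeys these rules:

- *Composition and decomposition:* $X\perp K\cup J|Z$ iff $X\perp K|Z$ and $X\perp J|Z$.
- *Weak union and contraction:* $X\perp K\cup J|Z$ iff $X\perp K|Z$ and $X\perp J|Z\cup K$.
- *Weak transitivity:* if $T\perp X|Z$ and $T\perp X|Z+Y$, then $T\perp Y|Z$ or $X\perp Y|Z$.

**Property 3.** Suppose $X\not\perp Y'|Z$, and a directed path from $Y'$ to $Y\ne X$ avoids $Z$. Then $X\not\perp Y|Z$. To see this, take an open path from $X$ to $Y'$ and splice it with the directed path at the last node of the latter that they share.

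**Definition 1: Closed set.** For $W\subseteq V-T$, let $\beta(W)$ consist of the parents of $T$, the children of $T$ in $An(W)$, and the other parents of those children. The set $W$ is *closed* if $\beta(W)\subseteq W$.

The map $\beta$ is monotone, and $\beta(W)\subseteq An(W+T)$.

**Definition 2: Valid pair.** Disjoint sets $A,B\subseteq MB(T)$ form a *valid pair* if $A\cup B$ is closed and no member of $B$ is an ancestor of a member of $A$.

**Definition 3: Probe, witness, level.** A *probe* for $(A,B)$ is a pair $(X,Z)$ with $X\in B$ and $Z\subseteq B-X$. It is a *witness* if $T\perp X|A\cup Z$. Its *level* is $\min(|Z|,\,|B|-1-|Z|)$.

## 4. A splitting framework for local learning

### 4.1 Discovery of the $PC(T)$ and $MB(T)$ sets

The set $\beta(W)$ is the set of nodes adjacent to $T$ in the moral graph of $An(W+T)$. Property 1 therefore gives the following.

**Proposition 1:** If $\beta(W)\subseteq Z\subseteq W$, then $T\perp W\setminus Z\,|\,Z$. If $W$ is closed and $X\in W$, then $T\perp X|W-X$ iff $X\notin\beta(W)$.

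An elimination algorithm uses a separation to discard one variable. The next proposition uses any separation, after linearly many further tests, to divide the whole problem in causal order.

**Proposition 2:** Let $(X,Z)$ be a witness for $(A,B)$. Define
$$
\begin{aligned}
K&=\{Y\in B\setminus(Z+X):\ T\perp Y\,|\,A\cup Z\}, & S&=A\cup Z\cup K,\\
J&=\{Y\in B\setminus(S+X):\ T\perp X\,|\,S+Y\}, & W&=(Z\cup K\cup J)+X .
\end{aligned}
$$
Then $B\cap An(W+T)=W$ and $T\perp X\,|\,(A\cup W)-X$.

**Proof:** Composition and weak union give $T\perp X|S$. Put $R=B\setminus(S+X)$. No $Y\in R$ satisfies $T\perp Y|S$, since contraction and decomposition would then place $Y$ in $K$. By weak transitivity, every $Y\in J$ therefore satisfies $X\perp Y|S$.

Conversely, if $Y\in R$ and $X\perp Y|S$, composition and weak union give $Y\in J$. Hence
$$J=\{Y\in R: X\perp Y|S\}.$$
The same two rules give $T\perp X|S\cup J$, which is the second claim.

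For the first claim, we must show that every $Y'\in R\cap An(W+T)$ lies in $J$. If $Y'\in An(S+T+X)$, this follows from Property 1. Otherwise a directed path avoiding $S$ leads from $Y'$ to some $Y\in J$. Since $X\perp Y|S$, Property 3 forces $X\perp Y'|S$, so $Y'\in J$. □

Figure 1 gives the framework. In it, each d-separation is decided by the corresponding independence test.

> **Ancestral Splitting**$(T)$
>
> Compute $M=\{X\in V-T:\ \neg I(T,X\,|\,V-T-X)\}$. Return SPLIT$(\emptyset,M)$ as $PC(T)$ and $M$ as $MB(T)$.
>
> **SPLIT**$(A,B)$
>
> 1. Delete from $B$, simultaneously, all $Y$ with $I(T,Y|(A\cup B)-Y)$.
> 2. Move from $B$ to $A$, simultaneously, all $Y$ with $I(T,Y|A)$.
> 3. Apply a *search strategy* to find a witness. If there is none, return $B$.
> 4. Compute $W$ from the witness as in Proposition 2.
> 5. Return SPLIT$(A,W)\ \cup$ SPLIT$(A\cup W,\,B\setminus W)$.
>
> **Admissibility rule.** The search terminates, and reports failure only after testing every probe.

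*Figure 1: The framework and its admissibility rule.*

**Theorem 1:** Suppose that:

a. for $X\in MB(T)$, and for $Z\subseteq MB(T)-X$ or $Z=V-T-X$, the independence $I(T,X|Z)$ implies $T\perp X|Z$;

b. the tests performed decide independence correctly;

c. $MB(T)\subseteq V$.

Then every admissible instantiation of Ancestral Splitting returns $PC(T)$ and $MB(T)$.

The hypotheses of the GLL theorem imply these conditions, and the converse fails. Let $T,X,\epsilon,\epsilon'$ be independent standard normal variables, and measure $T$, $X$ and
$$C=T+X+\epsilon,\qquad Y=C-X/2+\epsilon'/2 .$$
Conditions a and c hold, with $MB(T)=\{C,X\}$. However, $I(T,C|Y)$ holds by cancellation, and $Y$ is the variable most correlated with $T$. So HITON-PC and MMPC lose the only neighbor $C$, while Ancestral Splitting finds it.

For a trace, consider a faithful network with edges
$$T\leftarrow Y\to X_1,\qquad T\to C_1\leftarrow X_1,\qquad C_1\to X_2\leftarrow X_1,\qquad T\to C_2\leftarrow X_2 .$$
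The witness $(X_1,\{Y\})$ splits the blanket into $\{Y,X_1\}$ and $\{C_1,X_2,C_2\}$. With $A=\{Y,X_1\}$, the witness $(X_2,\{C_1\})$ splits the second part into $\{C_1,X_2\}$ and $\{C_2\}$. Step 1 deletes $X_1$ and $X_2$ from their parts, and the output is $\{Y,C_1,C_2\}$.

### 4.2 Computational complexity

We use two admissible search strategies. Neither needs to know $d$.

**Systematic search.** Take the levels in increasing order. Within a level, take the variables $X\in B$ one at a time and test all probes $(X,Z)$ of that level. Stop at the first witness.

**Randomized search.** Alternate the tests of the systematic search with independent random probes. To draw a probe, choose $X\in B$ uniformly and toss a fair coin.

- On heads, let $Z$ be a uniform subset of $B-X$.
- On tails, choose $j\ge1$ with probability $2^{-j}$ and a uniform $j$-subset of $B-X$, skipping the probe if none exists. Let $Z$ be this subset or its complement in $B-X$, with equal probability.

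**Theorem 2:** Under the conditions of Theorem 1:

(i) With systematic search, the total number of tests is at most
$$p+8db+(d+1)^3\binom{b}{\lfloor d/2\rfloor}.$$

(ii) With randomized search and fixed even $d\ge4$, the expected number is at most $p+O(b^{d/2}/\log b)$. The output is always correct.

The exponent is halved for the following reason. In a suitable causal order, the first non-neighbor can be separated by conditioning on the neighbors before it. The last can be separated by omitting the neighbors after it. One of these two groups has at most $d/2$ members, and one witness is enough to split.

### 4.3 Dealing with statistical decisions

With systematic search, the tests of an error-free run form a list determined by $P$. The first error of any run occurs on this list. If each listed test errs with probability at most $\alpha$, the failure probability is therefore at most $\alpha$ times the bound in Theorem 2(i).

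Any procedure that returns $MB(T)$ may replace the initial computation of $M$. All later tests condition on fewer than $b$ variables, and this order is nearly unavoidable. Order the variables as $T,L,C,X,C'$, where $L$ is a set of size $b-3$. Include every forward edge except those from $T$ to $L+X$. The only separator of $T$ and $X$ is $L+C$, which has size $b-2$. Adding the edge $T\to X$ changes no other d-separation between two variables.

## 5. Comparison with arbitrary algorithms in terms of number of queries

An *entropy query* names a set of measured variables and receives its exact joint entropy. Four such queries determine any conditional mutual information. They can therefore simulate independence tests between sets of variables, as well as the population versions of the $G^2$ statistic and of local likelihood scores.

**Theorem 3:** Fix $d\ge3$, and let $p>b$ with $b$ sufficiently large. Consider the faithful, causally sufficient discrete networks on $p$ variables with $|PC(T)|=d$ and $|MB(T)|=b$. Suppose an algorithm is told $d$ and $b$ and has access to entropy queries.

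(i) If it is deterministic and always returns $PC(T)$, it makes $\Omega(b^{\lfloor d/2\rfloor})$ queries on some such network.

(ii) If it returns $PC(T)$ with probability at least $2/3$ on every such network, its expected number of queries on some such network is $\Omega(b^{(d-1)/2})$ for odd $d$ and $\Omega(b^{d/2}/\log b)$ for even $d$.

Under faithfulness, yes/no answers depend only on the graph. For independence tests, the same lower bounds thus hold for Gaussian networks.

## 6. Discussion

### 6.1 Main findings

The conclusion of the GLL theorem can be reached under local assumptions, using only tests that involve $T$. Since $b=p-1$ is allowed, Theorems 2 and 3 give these worst-case numbers of tests:

| $d$ | Deterministic | Randomized |
|---|---|---|
| $d\le3$ | $O(p)$ | $O(p)$ |
| even $d\ge4$ | $\Theta(p^{d/2})$ | $\Theta(p^{d/2}/\log p)$ |
| odd $d\ge5$ | $\Theta(p^{(d-1)/2})$ | $\Theta(p^{(d-1)/2})$ |

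In particular, a cost linear in $p$, as in the conditional estimate of Aliferis et al., can be guaranteed without further assumptions exactly when $d\le3$.

### 6.2 Limitations and open problems

The bounds match for fixed $d$, and we have not determined how the optimal constants depend on $d$. The entropy lower bound uses large alphabets. It does not carry over to Gaussian models, where $O(p^2)$ numerical values determine the distribution.

Our results count tests rather than samples, and tests with large conditioning sets may be unreliable on small samples. Finally, condition c excludes hidden parents of $T$ and of its children.

## Appendix A

### Proof of Theorem 1

By condition c, the set $V-T$ is closed and $\beta(V-T)=MB(T)$. Proposition 1, the Markov condition, and conditions a and b give $M=MB(T)$. Every later test involves only $T$ and members of $M$, so its answer agrees with d-separation. The initial pair $(\emptyset,M)$ is valid.

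**Lemma 1:** Applied to a valid pair, steps 1 and 2 preserve validity and remove no neighbor from $B$. Afterwards, $B\subseteq\beta(A\cup B)$ and $T\not\perp Y|A$ for all $Y\in B$.

**Proof:** A neighbor is never d-separated from $T$, so none is removed.

By Proposition 1, step 1 replaces $B$ by $B\cap\beta(A\cup B)$. The new union contains the old set $\beta(A\cup B)$, including all its children of $T$. Hence $\beta(A\cup B)$ is unchanged and the union remains closed.

Let $K_0$ be the set moved in step 2. By validity, directed paths starting in $B$ avoid $A$. Property 3 then shows that no member of $B\setminus K_0$ is an ancestor of a member of $K_0$. So validity is preserved. Finally, $T\perp K_0|A$ by composition. If a remaining $Y$ had $T\perp Y|A\cup K_0$, contraction and decomposition would place it in $K_0$. □

Call a valid pair *trimmed* if it has the last two properties in Lemma 1. In a trimmed pair, every non-neighbor in $B$ is a parent of a child of $T$ in $A\cup B$. By validity, that child lies in $B$.

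**Lemma 2:** Let $(A,B)$ be trimmed, and suppose $B$ contains a non-neighbor. Then $B$ has an ordered partition
$$N_0,\ L_1,\ N_1,\ \dots,\ L_r,\ N_r\qquad(r\ge1)$$
with these properties:

1. The sets $N_i$ consist of neighbors and the *layers* $L_i$ of non-neighbors.
2. All parts except possibly $N_0$ are nonempty.
3. A probe $(X,Z)$ is a witness whenever $X\in L_i$ and $Z$ contains everything to the left of $L_i$ and nothing to its right.

**Proof:** List the children of $T$ in $B$ in topological order as $C_1,\dots,C_k$. Let $S_i$ be the set of non-neighbors in $B$ whose first child in this list is $C_i$. Arrange $B$ as the parents of $T$ in $B$, followed by $S_1,C_1,\dots,S_k,C_k$. Let $E_i$ be everything before $S_i$, and put $W_i=A\cup E_i\cup S_i$.

No $C_j$ with $j\ge i$ lies in $An(W_i+T)$. Validity prevents it from being an ancestor of $A$, and acyclicity prevents it from being an ancestor of $T$ or its parents. If it were an ancestor of another member of $W_i$, it would be a proper ancestor of some $C_h$ with $h\le i$.

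Now $\beta(W_i)\subseteq\beta(A\cup B)\subseteq A\cup B$. A member of $\beta(W_i)\cap B$ is therefore a parent of $T$, a child $C_h$ with $h<i$, or a non-neighbor that is a parent of such a child. In each case it lies in $E_i$. Thus $\beta(W_i)\subseteq A\cup E_i$, and Proposition 1 gives the third property for $S_i$.

Discard the empty sets $S_i$ and merge consecutive neighbors to obtain the partition. □

**Lemma 3:** If $(A,B)$ is trimmed and a witness is found, both pairs in step 5 are valid. Both $W$ and $B\setminus W$ contain a neighbor.

**Proof:** Validity and Proposition 2 give $B\cap An((A\cup W)+T)=W$. Hence $(A\cup W,B\setminus W)$ is valid. Also
$$\beta(A\cup W)\subseteq (A\cup B)\cap An((A\cup W)+T)=A\cup W,$$
so $(A,W)$ is valid.

The variable $X$ of the witness is a non-neighbor, so it shares a child $C\in B$ with $T$. Since $T\perp X|(A\cup W)-X$, we have $C\in B\setminus W$.

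Suppose $W$ contained no neighbor. A member of $W\cap\beta(A\cup W)$ would then be a parent of a child in $A$, which validity forbids. So $\beta(A\cup W)\subseteq A$, and Proposition 1 gives $T\perp X|A$. This contradicts the pair being trimmed. □

By Lemmas 1 and 3, every call receives a valid pair, and each split divides the neighbors in $B$ into two nonempty parts. The recursion therefore terminates and loses no neighbor. By Lemma 2 and admissibility, a set returned in step 3 contains only neighbors. □

### Proof of Theorem 2

If $d=0$, then $M$ is empty, so assume $d\ge1$. By Lemma 3 there are at most $d-1$ splitting calls and at most $d$ terminal calls. Computing $M$ takes $p-1$ tests. Steps 1, 2 and 4 take at most $4b$ tests per call, hence at most $8db$ in total.

The sets returned by terminal calls partition $PC(T)$. Their systematic searches together take at most
$$d\,2^{d-1}\le \tfrac12 d(d+1)\binom dg\le\tfrac12 d(d+1)\binom bg$$
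tests. It remains to bound a successful search. Put $m=|B|$. The partition of Lemma 2 satisfies
$$|N_0|+|N_r|+(r-1)\le d. \tag{1}$$
Every member of $L_1$ has a witness of level at most $|N_0|$. Every member of $L_r$ has one of level at most $|N_r|$.

**(i)** Suppose no witness has level below $g$. Then $|N_0|,|N_r|\ge g$. Since $d\le2g+1$, inequality (1) leaves two possibilities:

- $r=1$ and $\min(|N_0|,|N_1|)=g$;
- $r=2$ and $|N_0|=|N_2|=g$.

In both cases *every* non-neighbor in $B$ has a witness of level $g$. At that level the search therefore examines at most $d+1$ variables. Whether or not it reaches level $g$, a successful search takes at most
$$\sum_{j<g}2m\binom{m-1}{j}+2(d+1)\binom{m-1}{g}\le\big(g(g+1)+2d+2\big)\binom bg$$
tests. Here we used $m\binom{m-1}{j}=(j+1)\binom m{j+1}$ and $g\le b/2$. The claim follows because
$$(d-1)\big(g(g+1)+2d+2\big)+\tfrac12d(d+1)\le(d+1)^3 .$$

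**(ii)** Now $d=2g$ with $g\ge2$. Alternation at most doubles the cost of a systematic search. If $\min(|N_0|,|N_r|)\le g-2$, that cost is $O(b^{g-1})$.

Otherwise, call $L_1$ *exposed* if $|N_0|=g-1$, and call $L_r$ exposed if $|N_r|=g-1$. By (1), we have $r\le3$, and at most one layer is not exposed. Let $\ell=\frac14\log_2b$.

If an exposed layer has at least $\ell$ members, consider probes drawn on tails with $j=g-1$. These show that a random probe succeeds with probability at least $\ell\,2^{-g-1}b^{-g}$.

If no exposed layer is that large, some layer $L$ has $|B\setminus L|\le d+2\ell$. A probe drawn on heads succeeds when $X\in L$ and $Z$ is correct outside $L$. So a random probe succeeds with probability at least
$$\tfrac12\, b^{-1}\,2^{-d-2\ell}=2^{-d-1}b^{-3/2}.$$

In every case the expected cost of the search is $O(b^g/\log b)$. Summing over the calls proves the claim. □

### Proof of Theorem 3

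We construct networks whose entropies agree with one fixed function except on sets that are hard to find. The first lemma uses the secret-sharing scheme of Benaloh and Leichter (1988). That arbitrary monotone information profiles can be realized is known (Farràs et al., 2017). We include the short proof of the version needed here. Entropy $H$ and mutual information $\mathrm{MI}$ are measured in bits.

**Lemma 4:** Let $\mathcal F$ be a finite family of nondecreasing integer functions on the subsets of a finite set $M$. Suppose all have $F(\emptyset)=0$ and the same value $F(M)$. Then there are finite-valued variables indexed by $M$, and a further variable $T_F$ for each $F\in\mathcal F$, such that
$$H(T_F)=F(M),\qquad \mathrm{MI}(T_F;W)=F(W)\quad\text{for all }W\subseteq M .$$
Moreover, any two members of $M$ are dependent given any set of other variables.

**Proof:** For each $F$ and each $1\le i\le F(M)$, take an independent fair bit $\tau_{F,i}$. For each minimal $W$ with $F(W)\ge i$, give the members of $W$ one fresh bit each, uniformly distributed subject to having parity $\tau_{F,i}$.

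If $F(W)\ge i$, the bits that $W$ holds for $(F,i)$ determine $\tau_{F,i}$. Otherwise they are independent of it. Also give each pair in $M$ a fresh common bit, which ensures the last claim.

Let each member of $M$ be the tuple of its bits, and let $T_F=(\tau_{F,i})_i$. The constructions for different pairs $(F,i)$ are independent, so their mutual informations add up to $F(W)$. □

**Lemma 5:** Let $\phi$ be a strictly increasing integer function on the subsets of a set $\Omega$ with $|\Omega|<b$. Let $E\subseteq E'\subseteq\Omega$, and let $t$ be an integer. Define
$$
\psi(W)=\begin{cases}
t & E\subseteq W\subseteq E',\\
\max\{\phi(W),\ t+|W|/b\} & E\subseteq W,\ W\not\subseteq E',\\
\min\{\phi(W),\ t-|\Omega\setminus W|/b\} & E\not\subseteq W,\ W\subseteq E',\\
\phi(W)&\text{otherwise.}
\end{cases}
$$
For $W\subsetneq W'$ we have $\psi(W)<\psi(W')$, unless both sets lie in the interval $[E,E']$. Also, $\psi(W)\ne\phi(W)$ implies that
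$$\big(E\subseteq W\text{ and }\phi(W)\le t\big)\quad\text{or}\quad\big(W\subseteq E'\text{ and }\phi(W)\ge t\big). \tag{2}$$

**Proof:** Call the four cases *inside*, *above*, *below* and *apart*. Within each of the last three, $\psi$ is strictly increasing. When a set is enlarged, its case can change only from below to another case, or from another case to above. Below, $\psi<t$ and $\psi\le\phi$. Above, $\psi>t$ and $\psi\ge\phi$. So each change of case strictly increases $\psi$. Statement (2) holds because $\phi$ and $t$ are integers and both fractions are less than 1. □

We call $\psi$ the *flattening* of $\phi$ on $[E,E']$ at height $t$.

**The graphs.** Let $M$ have $b$ members. Reserve one *marker* $C\in M$ if $d$ is odd, and two markers $C,C'$ if $d$ is even. Divide the remaining set $\Omega$ into fixed halves $U,U'$ with $|U|\le|U'|\le|U|+1$. Draw an ordered partition $N_0,L_1,\dots,L_r,N_r$ of $M$ as follows.

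- *For $d=2g+1$*, take $r=2$ and $N_1=\{C\}$. Choose uniform $g$-subsets $N_0\subset U$ and $N_2\subset U'$. Put $L_1=U'\setminus N_2$ and $L_2=U\setminus N_0$.
- *For $d=2g$*, take $r=3$, $N_1=\{C\}$ and $N_2=\{C'\}$. Choose disjoint $(g-1)$-subsets $N_0,N_3\subset U$ uniformly. Independently put each member of $U'$ in $L_1$ with probability $q$, or in $L_3$ with probability $q$, where $q=5(g+1)(\ln b)/b$. Everything else forms $L_2$. Empty layers are allowed.

Order the variables as $N_0,T,L_1,N_1,\dots,L_r,N_r$, with any order inside each part. Include all forward edges except those from $T$ to a layer. Then $PC(T)=\bigcup_iN_i$ has $d$ members, and $MB(T)=M$. The other $p-b-1$ variables are isolated fair bits and can be ignored.

The *interval of $L_i$* consists of the sets $W\subseteq M$ that contain everything to the left of $L_i$ and nothing to its right. All sets in one interval contain the same markers.

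**The distributions.** On subsets of $\Omega$ define
$$\phi(W)=b|W\cap U|+|W\cap U'|,\qquad \phi'(W)=b|W\cap U'|+|W\cap U| .$$
For each set $\mu$ of markers, define $\psi_\mu$ by the following table. Intervals are taken with their markers removed.

| $d$ | $\mu$ | Function | Flattened on the interval of | At height |
|---|---|---|---|---|
| odd | $\emptyset$ | $\phi$ | $L_1$ | value at the interval's least set |
| odd | $\{C\}$ | $\phi'$ | $L_2$ | value at the interval's greatest set |
| even | $\emptyset$ | $\phi$ | $L_1$ | value at the interval's least set |
| even | $\{C\}$ | $\phi'$ | $L_2$ | $b\lfloor \lvert U'\rvert/2\rfloor$ |
| even | $\{C,C'\}$ | $\phi$ | $L_3$ | value at the interval's greatest set |
| even | $\{C'\}$ | $\phi$ | not flattened | |

For $W\subseteq M$ with marker set $\mu$, put
$$F(W)=b\big[(b^2+2)|\mu|+\psi_\mu(W\cap\Omega)\big].$$
Let $F_0$ be given by the same formula without any flattening. It does not depend on the random partition. Call $W$ *exceptional* if $F(W)\ne F_0(W)$.

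In the rows for $L_1$, each member of $N_0$ has weight $b$, while all of $L_1$ weighs less than $b$. By (2), the exceptional sets in these rows are just the sets of the interval other than its least set. In the rows for $L_r$, the same reasoning with $N_r$ leaves just the sets of the interval other than its greatest set. In particular, $F(\emptyset)=0$ and $F(M)=F_0(M)$.

The function $F$ is integer valued. All $\psi_\mu$ take values in $(-1,b^2+1)$, so adding a marker strictly increases $F$. By Lemma 5, $F(Z+X)\ge F(Z)$, with equality exactly when $Z$ and $Z+X$ lie in the interval of one layer.

Apply Lemma 4 to the functions $F$ of all possible partitions, and let $T=T_F$ for the partition drawn. Then $I(T,X|Z)$ holds exactly when $F(Z+X)=F(Z)$. Each member of a layer is thus independent of $T$ given its other predecessors, so the distribution factorizes according to the graph.

Conversely, each of these independences is a d-separation by Proposition 1, and no two members of $M$ are ever independent. Independence between sets implies the corresponding pairwise independences, and pairwise d-separations compose. Hence the network is faithful.

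**The default run.** The distribution of $M$ does not depend on the partition, and
$$H(W+T)=H(W)+F_0(M)-F(W).$$
Run a deterministic algorithm for at most $Q$ queries, answering with $F_0$ in place of $F$. This gives a fixed list of sets $W\subseteq M$ and at most one fixed output. On any network for which no listed set is exceptional, the true run agrees with this default run.

For a randomized algorithm, stop it after six times its worst-case expected cost. It still succeeds with probability at least $1/2$. Fixing its random choices gives a deterministic algorithm that succeeds with probability at least $1/2$ over our random partition. For part (ii), it therefore suffices to bound $Q$ for such an algorithm.

**Odd $d$.** An exceptional set either lacks $C$ and has $W\cap U=N_0$, or contains $C$ and has $U'\setminus W=N_2$. So a fixed set is exceptional with probability at most $\binom{|U|}{g}^{-1}$. The default output is correct with at most the same probability. Hence
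$$Q+1\ge\tfrac12\binom{|U|}{g}=\Omega(b^g),$$
which proves both parts for odd $d$.

**Even $d$, randomized algorithms.** Put $\nu=\binom{|U|}{g-1}=\Theta(b^{g-1})$. There are three kinds of exceptional sets:

1. $W=N_0\cup J$ with $\emptyset\ne J\subseteq L_1$.
2. $W=M\setminus(N_3\cup J)$ with $\emptyset\ne J\subseteq L_3$.
3. Sets whose only marker is $C$.

The markers of a fixed set determine which kind it could be. For the first two kinds, the set also determines $J$, and it is exceptional with probability at most $q^{|J|}/\nu$.

For the third kind, let $h=\lfloor|U'|/2\rfloor$, which is at least $b/5$ for large $b$. By (2), either $L_1\subseteq W$ and $|W\cap U'|\le h$, or $L_3\cap W=\emptyset$ and $|W\cap U'|\ge h$. Each alternative requires a layer to avoid at least $h$ specified members of $U'$. The probability is therefore at most
$$2(1-q)^h\le2b^{-g-1}.$$

Every listed set is thus exceptional with probability $O(b^{-g}\log b)$. The default output is correct with probability at most $1/\nu=O(1/b)$, since $g\ge2$. Success probability $1/2$ requires $Q=\Omega(b^g/\log b)$.

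**Even $d$, deterministic algorithms.** Suppose $Q\le\varepsilon b\nu$, where $\varepsilon=1/(80(g+1))$. Given $N_0$ and $N_3$, call $Y\in U'$ *spoiled* if the default list contains $N_0+Y$ or $M\setminus(N_3+Y)$.

Each query spoils at most one variable, and does so with probability at most $1/\nu$. By Markov's inequality, with probability at least $1/2$ there are at most $2\varepsilon b$ spoiled variables. Given such a choice of $N_0$ and $N_3$, the set $L_1\cup L_3$ avoids all of them with probability at least
$$(1-2q)^{2\varepsilon b}\ge e^{-8q\varepsilon b}=b^{-1/2}.$$
So with probability at least $\frac12b^{-1/2}$, no listed set is exceptional of the first two kinds with $|J|=1$.

The probability that a listed set is exceptional in any other way, or that the default output is correct, is at most
$$Q\big(q^2/\nu+2b^{-g-1}\big)+1/\nu=O\big((\log b)^2/b\big).$$
For large $b$ this is smaller than $\frac12b^{-1/2}$. Hence on some network the algorithm follows the default run and does not return $PC(T)$ within $Q$ queries. A correct algorithm therefore needs more than $\varepsilon b\nu=\Omega(b^g)$ queries. □
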